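# Large Fractional Edges in Extreme Points of Crossing Bisupermodular Setpair Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the linear programming relaxation of the problem of covering a crossing bisupermodular function on setpairs by edges of a digraph $G=(V,E)$. Cheriyan and Vempala proved that each nonzero extreme point has an edge of value $\Omega(1/\sqrt{|E|})$. Let $\gamma\le|V|$ be the largest number of vertices lying on neither side, or on both sides, of a setpair with positive requirement. We prove the following. (1) Each nonintegral extreme point has a fractional edge of value at least $1/(17\sqrt\gamma+15)$, and hence of value $\Omega(1/\sqrt{|V|})$. Both bounds are best possible up to a constant factor. (2) For the relaxation of the $k$-vertex connected spanning subgraph problem on $n>k$ vertices, directed or undirected, each nonintegral extreme point has a fractional edge of value at least $1/(32\rho)$, where $\rho=\min\{\sqrt k,(n-k)^{1/3}\}$. (3) For all $n,k$ with $\rho\ge8$, some instance of that relaxation has a nonintegral extreme point whose fractional values are all at most $3/\rho$. The proofs of (1) and (2) discard the tight setpairs that have a side smaller than a threshold, and then average over the threshold.

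## 1. Introduction

A typical network design problem asks for a cheapest edge set that crosses each cut a prescribed number of times. For undirected graphs and weakly supermodular requirements, Jain [8] showed that each nonzero extreme point of the natural relaxation has an edge of value at least $1/2$. This gives a 2-approximation by iterative rounding. For digraphs and crossing supermodular requirements, Melkonian and Tardos [9] proved the bound $1/4$, and Gabow [7] raised it to the optimal $1/3$.

Vertex connectivity needs cuts that leave out some vertices, as in the formulation of Frank and Jordán [6]. Let $G=(V,E)$ be a loopless digraph with $n=|V|$ and costs $c_e\ge0$; parallel edges are allowed. A *setpair* $W=(W_t,W_h)$ consists of two subsets of $V$, its *tail* and its *head*. An edge $uv$ *covers* $W$ if $u\in W_t$ and $v\in W_h$, and $\delta(W)$ is the set of such edges. Given nonnegative integer requirements $f(W)$, the relaxation is

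$$
\begin{aligned}
(LP)\qquad \text{minimize }\ &\sum_e c_ex_e\\
\text{subject to }\ &x(\delta(W))\ge f(W)&&\text{for all setpairs }W,\\
&0\le x_e\le1&&\text{for all }e\in E.
\end{aligned}
$$

We always assume that $f$ is *crossing bisupermodular* (see Section 2). We also allow *undirected instances*. In these, $G$ is undirected, $f(W_t,W_h)=f(W_h,W_t)$, and $f(W)=0$ whenever $W_t\cap W_h\ne\emptyset$; an edge covers $W$ if it joins $W_t$ to $W_h$. The $k$-vertex connected spanning subgraph problem, in either model, has the requirement function

$$
f_k(W)=\max\{0,\ |W_t|+|W_h|-(n-k)\}
$$

for disjoint nonempty $W_t,W_h$, and $f_k(W)=0$ otherwise.

Cheriyan and Vempala [4] proved that, for digraphs, each nonzero extreme point of (LP) has an edge of value $\Omega(1/\sqrt{|E|})$, and that this is tight as a function of $|E|$. For $f_k$ with $k\le(1-\epsilon)n$, Cheriyan, Vempala and Vetta [5] obtained an $O(\sqrt{n/\epsilon})$ guarantee for iterative rounding. Cheriyan and Végh [3] recovered the value $1/2$ for undirected graphs that are independence-free. In the other direction, Aazami, Cheriyan and Laekhanukit [1] constructed extreme points for $k$-vertex connectivity whose fractional values are all $O(1/\sqrt k)$. To our knowledge, no matching lower bound was known.

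The *boundary* $\partial W$ is the set of vertices that lie in both or in neither of $W_t$ and $W_h$. Let

$$
\gamma=\max\{|\partial W|: f(W)>0\}.
$$

Ordinary cut requirements have $\gamma=0$, and $f_k$ has $\gamma\le k-1$. An edge is *fractional* if $0<x_e<1$. Section 3 proves our main result.

**Theorem 1.1.** *Let $f$ be crossing bisupermodular, and let $x$ be a nonintegral extreme point of (LP), directed or undirected. Let $\nu$ be the number of vertices incident to fractional edges. Then some fractional edge $e$ has*

$$
x_e\ \ge\ \frac1{\min\{17\sqrt\gamma+15,\ 6\sqrt\nu+7\}}.
$$

Since $\nu\le\min\{n,2|E|\}$, this contains the bound of [4]. On dense simple digraphs it improves that bound from $\Omega(1/n)$ to $\Omega(1/\sqrt n)$. For bounded $\gamma$ it gives a constant, as in [7, 9], although their constants are better when $\gamma=0$. The dependence on $\gamma$, $\nu$ and $n$ is optimal up to constant factors.

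**Theorem 1.2.** *For all integers $t\ge2$ and $n\ge8t^2$, there is a directed instance on $n$ vertices, with $f$ crossing bisupermodular and $\gamma\le8t^2$, such that $x\equiv1/t$ is an extreme point of (LP) with $\nu=8t^2$.*

For $k$-vertex connectivity, Theorem 1.1 matches the example of [1]. A refinement in Section 4 determines the order of the bound in terms of both $n$ and $k$.

**Theorem 1.3.** *Let $1\le k<n$, $f=f_k$ and $\rho=\min\{\sqrt k,(n-k)^{1/3}\}$. The following hold in both the directed and the undirected model.*

1. *Each nonintegral extreme point of (LP) has a fractional edge of value at least $1/(32\rho)$.*
2. *If $\rho\ge8$, then for some simple graph or digraph on $n$ vertices, (LP) has a nonintegral extreme point whose fractional values are all at most $3/\rho$.*

In particular, the bound is $\Omega(n^{-1/3})$ for every $k<n$. The examples for Theorems 1.2 and 1.3(2) are in Section 5.

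From [4] we take the representation of tight setpairs by a poset, and the assignment of edges to its unbranched parts above and below an antichain. Splitting a family into two forests by size is a familiar device; see [9, 10]. The new step is to apply the edge count to a whole sequence of subposets, obtained by deleting the setpairs with a side smaller than $\theta$. A branching that survives many values of $\theta$ uses many vertices, so the sum over $\theta$ can be bounded.

We end the introduction with the consequence for iterative rounding. The method computes an optimal extreme point and stops if it is integral. Otherwise it fixes a largest fractional edge at 1 and repeats. Fixing edges at 1 passes to a face of the polytope, so our theorems apply in every iteration. If the fixed edge $e$ has $x_e\ge1/\alpha$, we pay $c_e\le\alpha c_ex_e$, while the optimal cost of the unfixed variables drops by at least $c_ex_e$. The output therefore costs $O(\sqrt{\gamma+1})$ times the optimum of (LP), and $O(\rho)$ times that optimum for $f_k$. The method runs in polynomial time whenever these linear programs can be solved in polynomial time.

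Other methods give better approximation ratios in important cases. Nutov [10] obtained $O(\log n)$ for crossing biset families, and Belgi and Nutov [2] recently obtained constant ratios for $f_k$. Those ratios do not give lower bounds on the entries of extreme points, which are our subject.

## 2. Noncrossing Families for Directed and Undirected Instances

Write $W\preceq Y$ if $W_t\supseteq Y_t$ and $W_h\subseteq Y_h$. Two setpairs *cross* if they are incomparable, their tails meet, and their heads meet. A family is *noncrossing* if no two of its members cross. Put

$$
W\otimes Y=(W_t\cup Y_t,\ W_h\cap Y_h),\qquad W\oplus Y=(W_t\cap Y_t,\ W_h\cup Y_h).
$$

The function $f$ is *crossing bisupermodular* if

$$
f(W)+f(Y)\le f(W\otimes Y)+f(W\oplus Y)
$$

whenever $W,Y$ cross and $f(W),f(Y)>0$. This holds for $f_k$: the two new setpairs have disjoint nonempty sides, and the total size of the sides is preserved.

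We use the function $\phi(W)=|W_h|-|W_t|$, which is strictly increasing with respect to $\prec$. We write $\overline W=(W_h,W_t)$.

In an undirected instance, replace each edge by two opposite directed edges, both carrying its value. In Sections 2–4, all edges are directed in this sense.

Fix a nonintegral extreme point $x$, and let $F$ be its set of fractional edges. Put $\delta_F(W)=\delta(W)\cap F$, and let $\chi_W\in\mathbb R^F$ be the incidence vector of this set. Call $W$ *tight* if $x(\delta(W))=f(W)$.

**Theorem 2.1.** *There is a noncrossing family $\mathcal L$ of tight setpairs with positive requirements such that*

1. *$|\mathcal L|=|F|$;*
2. *the sets $\delta_F(W)$, $W\in\mathcal L$, are pairwise distinct;*
3. *$g(W):=x(\delta_F(W))$ is a positive integer for each $W\in\mathcal L$.*

This is essentially [4, Theorem 2.1] and its undirected analogue [3, Theorem 4.2]. We include a proof of the form we need. It uses a standard potential argument (compare [2]) and the following lemma from [4].

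**Lemma 2.2.** *If $W,Y$ are tight, cross, and have positive requirements, then $W\otimes Y$ and $W\oplus Y$ are tight, and $\chi_W+\chi_Y=\chi_{W\otimes Y}+\chi_{W\oplus Y}$.*

*Proof.* Each edge covers at least as many of $W,Y$ as of $W\otimes Y,W\oplus Y$. Hence

$$
f(W)+f(Y)\ge x(\delta(W\otimes Y))+x(\delta(W\oplus Y))\ge f(W\otimes Y)+f(W\oplus Y)\ge f(W)+f(Y).
$$

Equality holds throughout. So both new setpairs are tight, and the two counts agree for each edge of positive value. □

*Proof of Theorem 2.1.* In the directed case, let $a_W=\chi_W$ and $M=\mathbb R^F$. In the undirected case, let $a_W=\chi_W+\chi_{\overline W}$, and let $M$ be the space of vectors in $\mathbb R^F$ that agree on opposite edges. Since $x$ is extreme, the vectors $a_W$ of the tight setpairs span $M$. The cone they generate thus contains a vector $w$ lying in no proper subspace of $M$ spanned by some of them.

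Write $w=\sum y_Wa_W$ with $y\ge0$, where the sum is over all tight setpairs. Among the representations with a fixed attainable value of $\sum y_W$, choose one that maximizes $\sum y_W\phi(W)^2$. In the undirected case, averaging $y_W$ with $y_{\overline W}$ changes none of these sums, so we may assume $y_W=y_{\overline W}$. Let

$$
\mathcal K=\{W:y_W>0,\ \chi_W\ne0\}.
$$

The members of $\mathcal K$ have positive requirements.

Suppose that $W,Y\in\mathcal K$ cross. By Lemma 2.2, moving a small equal weight from $W$ and $Y$ to $W\otimes Y$ and $W\oplus Y$ preserves $w$ and $\sum y_W$. The two new values of $\phi$ have the same sum as the old ones, and $\phi(W\oplus Y)$ exceeds both old values. So the objective increases, a contradiction. Hence $\mathcal K$ is noncrossing.

By the choice of $w$, some $\mathcal B\subseteq\mathcal K$ indexes a basis of $M$. In the directed case take $\mathcal L=\mathcal B$. In the undirected case take

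$$
\mathcal L=\mathcal B\cup\{\overline W:W\in\mathcal B\}\subseteq\mathcal K.
$$

Here $|\mathcal B|=|F|/2$. Two members of $\mathcal L$ have the same vector $a_W$ only if they are equal or reverse to each other, and $\delta_F(W)$, $\delta_F(\overline W)$ are disjoint and nonempty. This gives (1) and (2). Finally, $g(W)>0$ equals $f(W)$ minus the number of edges of value 1 covering $W$, which gives (3). □

## 3. A Fractional Edge of High Value

Let $\alpha=1/\max_{e\in F}x_e$. Our aim is to bound $\alpha$ from above, so we may assume $\alpha\ge2$. A subset of $F$ of total value $j$ has at least $\alpha j$ edges.

Regard $\mathcal L$ as a poset and call its members *nodes*. Each node has a nonempty head and a nonempty tail. We use two facts repeatedly.

- Nodes whose heads meet and whose tails meet are comparable. In particular, the nodes covered by one edge form a chain.
- If $X\preceq Y\preceq Z$ and an edge covers $X$ and $Z$, then it covers $Y$.

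Exchanging heads with tails and reversing all edges reverses the order. This is the symmetry invoked below.

An *arc* is a pair $(X,Y)$ with $X\prec Y$ and no node strictly between them. A set of nodes is *convex* if it contains every node that lies between two of its members. Any set defined by restricting $|W_t|$ and $|W_h|$ to intervals is convex.

For an integer $\theta\ge1$, define

$$
\mathcal L_\theta=\{W\in\mathcal L:|W_t|\ge\theta,\ |W_h|\ge\theta\},
\qquad
\tau_\theta=\max_{\mathcal A}\sum_{W\in\mathcal A}g(W),
$$

where $\mathcal A$ ranges over the antichains of $\mathcal L_\theta$. Then $\mathcal L_1=\mathcal L$, the numbers $\tau_\theta$ are nonincreasing, and an antichain of $\mathcal L_\theta$ has at most $\tau_\theta$ nodes.

An arc $(X,Y)$ with both ends in $\mathcal L_\theta$ is a *$\theta$-link* if, for all $Z\in\mathcal L_\theta$,

$$
Z\succ X\ \Rightarrow\ Z\succeq Y,\qquad\text{and}\qquad Z\prec Y\ \Rightarrow\ Z\preceq X.
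$$

Each node is the lower end of at most one $\theta$-link and the upper end of at most one. Let $\ell_\theta$ be the number of $\theta$-links. The first lemma is a weighted form of the edge assignment in [4, Section 3].

**Lemma 3.1.** *For every $\theta$, $\ |F|\ge\ell_\theta+(\alpha-2)\tau_\theta$.*

*Proof.* An edge of $F$ *enters* the $\theta$-link $(X,Y)$ if it covers $Y$ but not $X$. It *leaves* the link if it covers $X$ but not $Y$.

Suppose an entering edge covered a node $Z\prec Y$ of $\mathcal L_\theta$. Then $Z\preceq X\prec Y$, so the edge would cover $X$. Thus $Y$ is the lowest node of $\mathcal L_\theta$ that it covers. Likewise, $X$ is the highest node of $\mathcal L_\theta$ covered by a leaving edge. So an edge enters at most one $\theta$-link and leaves at most one.

Call the link *balanced* if $g(X)=g(Y)$. Since $\delta_F(X)\ne\delta_F(Y)$, a balanced link has both an entering edge and a leaving edge. An unbalanced link has $|g(X)-g(Y)|\ge1$, so it has at least $\alpha$ entering edges or at least $\alpha$ leaving edges. If there are $b$ balanced and $u$ unbalanced links, then

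$$
2|F|\ge2b+\alpha u. \tag{1}
$$

Let $\mathcal A$ be an antichain attaining $\tau_\theta$. At least $\alpha\tau_\theta$ edges of $F$ cover members of $\mathcal A$. Assign one edge to each balanced link $(X,Y)$, as follows.

- If $Y$ is strictly above a member of $\mathcal A$, assign an entering edge. Every node of $\mathcal L_\theta$ covered by this edge is strictly above that member.
- Otherwise, assign a leaving edge. Every node of $\mathcal L_\theta$ covered by this edge is strictly below $Y$, so it is neither in $\mathcal A$ nor above a member of $\mathcal A$.

The assigned edges are therefore distinct, and none covers a member of $\mathcal A$. Hence

$$
|F|\ge b+\alpha\tau_\theta. \tag{2}
$$

Multiply (1) by $1/\alpha$ and (2) by $1-2/\alpha$, and add. □

**Lemma 3.2.** *For every $\theta$, $\ |\mathcal L_\theta\setminus\mathcal L_{\theta+1}|\le4\tau_\theta$.*

*Proof.* By symmetry, it suffices to show that $\mathcal H=\{W\in\mathcal L_\theta:|W_h|=\theta\}$ has at most $2\tau_\theta$ nodes. For $W\in\mathcal H$, let $N(W)$ count the nodes $Y\succeq W$ in $\mathcal H$. We prove $N(W)\le2g(W)-1$ by downward induction.

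Let $Y^1,\dots,Y^m$ be the minimal nodes of $\mathcal H$ strictly above $W$. They have the same head as $W$ and form an antichain. So the sets $\delta_F(Y^i)$ are disjoint proper subsets of $\delta_F(W)$. By induction,

$$
N(W)\le1-m+2\sum_i g(Y^i).
$$

For $m=0$, use $g(W)\ge1$. For $m=1$, integrality gives $g(Y^1)\le g(W)-1$. For $m\ge2$, use $\sum_i g(Y^i)\le g(W)$. In each case $N(W)\le2g(W)-1$.

Summing over the minimal nodes of $\mathcal H$ proves the lemma. □

Now fix an integer $s\ge1$ and put $\sigma=\tau_1+\dots+\tau_s$. Then $\sigma>0$ and $s\tau_s\le\sigma$. The *deficit* of a set $\mathcal R\subseteq\mathcal L_s$ is

$$
D(\mathcal R)=\sum_{\theta=1}^s\Bigl(|\mathcal R|-\#\{\theta\text{-links with both ends in }\mathcal R\}\Bigr).
$$

Equivalently, it counts the pairs $(X,\theta)$ with $X\in\mathcal R$ and $\theta\le s$ such that no $\theta$-link goes from $X$ to a node of $\mathcal R$.

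**Proposition 3.3.** *If $\mathcal R_1,\dots,\mathcal R_m$ partition $\mathcal L_s$, then*

$$
\alpha\le2+4s+\frac1\sigma\sum_iD(\mathcal R_i).
$$

*Proof.* Lemma 3.2 gives $|F|=|\mathcal L|\le|\mathcal L_s|+4\sigma$. By Lemma 3.1,

$$
(\alpha-2)\tau_\theta\le|\mathcal L_s|-\ell_\theta+4\sigma.
$$

Summing over $\theta=1,\dots,s$ gives $(\alpha-2)\sigma\le\sum_iD(\mathcal R_i)+4s\sigma$. □

To bound deficits, we describe how an arc can fail to be a link.

**Lemma 3.4.** *Let $(X,Y)$ be an arc with both ends in $\mathcal L_\theta$ that is not a $\theta$-link. Then it has a witness of at least one of the following kinds:*

- *an upper witness, which is a maximal node $Z$ of $\mathcal L_\theta$ with $Z\succ X$ and $Z_t\subseteq X_t\setminus Y_t$;*
- *a lower witness, which is a minimal node $Z$ of $\mathcal L_\theta$ with $Z\prec Y$ and $Z_h\subseteq Y_h\setminus X_h$.*

*In particular, $\phi(Y)-\phi(X)\ge\theta$.*

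*Proof.* By symmetry, suppose some $Z\in\mathcal L_\theta$ has $Z\succ X$ and $Z\not\succeq Y$. Since $(X,Y)$ is an arc, $Z$ and $Y$ are incomparable. Both heads contain $X_h$, so the tails are disjoint, and $Z_t\subseteq X_t\setminus Y_t$. Replacing $Z$ by a maximal node of $\mathcal L_\theta$ above it can only shrink $Z_t$.

The last assertion follows from $\phi(Y)-\phi(X)=|X_t\setminus Y_t|+|Y_h\setminus X_h|$. □

For each $\theta$, there are at most $\tau_\theta$ possible witnesses of each kind.

**Lemma 3.5.** *If $\mathcal R\subseteq\mathcal L_s$ is convex and any two values of $\phi$ on $\mathcal R$ differ by at most $\lambda$, then $D(\mathcal R)\le(1+\lambda/s)\sigma$.*

*Proof.* By Dilworth's theorem, at most $\tau_s$ chains cover $\mathcal R$. Extend each to a maximal chain of $\mathcal R$. By convexity, consecutive nodes then form arcs.

The top node of a chain contributes at most $s$ to the deficit. By Lemma 3.4, a node $X$ followed by $Y$ contributes at most $\phi(Y)-\phi(X)$. Hence $D(\mathcal R)\le(s+\lambda)\tau_s\le(1+\lambda/s)\sigma$. □

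We can now prove the main theorem.

**Theorem 1.1 (restated).** $\alpha\le\min\{17\sqrt\gamma+15,\ 6\sqrt\nu+7\}$.

*Proof.* Apply Lemma 3.5 with $\mathcal R=\mathcal L_s$ and $\lambda=2n$. Proposition 3.3 gives $\alpha\le3+4s+2n/s$. With $s=\lceil\sqrt{n/2}\,\rceil$, this is at most $6\sqrt n+7$.

So far we have used only that $\mathcal L$ is noncrossing and has properties (1)–(3) of Theorem 2.1. These facts survive if we intersect every head and tail with the set of ends of $F$. Thus $n$ may be replaced by $\nu$.

For the bound in terms of $\gamma$, return to the original family. Partition $\mathcal L_s$ into the convex sets

$$
\begin{aligned}
\mathcal R_1&=\{W\in\mathcal L_s:|W_t|>n/2\},\\
\mathcal R_2&=\{W\in\mathcal L_s:|W_t|\le n/2<|W_h|\},\\
\mathcal R_3&=\{W\in\mathcal L_s:|W_t|\le n/2,\ |W_h|\le n/2\}.
\end{aligned}
$$

Every node has $|W_t|+|W_h|\ge n-\gamma$. So $|\phi|\le\gamma$ on $\mathcal R_3$, and Lemma 3.5 gives $D(\mathcal R_3)\le(1+2\gamma/s)\sigma$. Any two tails in $\mathcal R_1$ meet, and any two heads in $\mathcal R_2$ meet.

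**Claim.** *If $\mathcal R\subseteq\mathcal L_s$ is convex, and its tails pairwise meet or its heads pairwise meet, then $D(\mathcal R)\le(4+8\gamma/s)\sigma$.*

Granting the claim, Proposition 3.3 gives

$$
\alpha\le11+4s+18\gamma/s.
$$

With $s=\lfloor2\sqrt\gamma\rfloor+1$, this is at most $17\sqrt\gamma+15$. □

*Proof of the Claim.* By symmetry, assume that the tails pairwise meet. Then any two nodes of $\mathcal R$ are comparable or have disjoint heads. The nodes of $\mathcal R$ above a given node form a chain, so the arcs within $\mathcal R$ form a rooted forest, with parents above children. Its leaves form an antichain, so there are at most $\tau_s$ of them.

Delete every arc whose upper end has at least two children. The forest splits into chains, which we call *segments*. The bottom node of a segment is a leaf or has at least two children. Hence there are at most $2\tau_s$ segments.

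The *zone* of a segment with bottom $B$ and top $P$ is $P_h\setminus B_h$. Distinct segments have disjoint zones. Indeed, let $P'$ be the top of another segment. If $P$ and $P'$ are incomparable, their heads are disjoint. If, say, $P'\prec P$, then $P'\prec B$, because every node of the first segment other than $B$ has just one child. In that case $P'_h\subseteq B_h$.

For an arc $(X,Y)$ of the segment, let $\varepsilon(X,Y)$ count the vertices of $X_t\setminus Y_t$ outside the zone. Such a vertex lies in $B_t$ and not in $P_t$. It also lies in $B_h$ or outside $P_h$. It therefore belongs to $\partial B\cup\partial P$. The sets $X_t\setminus Y_t$ are disjoint along a segment, so

$$
\sum_{(X,Y)\text{ in the segment}}\varepsilon(X,Y)\le2\gamma. \tag{3}
$$

The top nodes of the segments contribute at most $2s\tau_s$ to the deficit. Every other contribution comes from a segment arc $(X,Y)$ and a value $\theta\le s$ for which that arc is not a $\theta$-link. There are three cases.

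- *The arc has $\theta\le2\varepsilon(X,Y)$.* By (3), there are at most $4\gamma$ such contributions per segment, and at most $8\gamma\tau_s$ in all.

- *The arc has a lower witness $Z$.* The sets $Y_h\setminus X_h$ are disjoint within a segment and lie in its zone. They are thus disjoint over all segment arcs, and $Z$ determines the arc. This gives at most $\tau_\theta$ contributions for each $\theta$.

- *The arc has $\theta>2\varepsilon(X,Y)$ and an upper witness $Z$.* Since $|Z_t|\ge\theta$, more than half of $Z_t$ lies in the zone. So $Z$ determines the segment, and the inclusion $Z_t\subseteq X_t\setminus Y_t$ determines the arc. Again there are at most $\tau_\theta$ contributions for each $\theta$.

Altogether, $D(\mathcal R)\le(2s+8\gamma)\tau_s+2\sigma\le(4+8\gamma/s)\sigma$. □

## 4. A Sharper Bound for $k$-Vertex Connectivity

Let $f=f_k$ and $d=n-k$. We keep the notation of Section 3. Each node $W$ has disjoint sides and satisfies $x(\delta(W))=|W_t|+|W_h|-d>0$. Comparing this equation with the constraints of other setpairs gives further restrictions.

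**Lemma 4.1.**

1. *Every $W\in\mathcal L_2$ satisfies $|W_t|\le d$, $|W_h|\le d$ and $|W_t|+|W_h|>d$.*
2. *Let $r\ge2$. An antichain of $\mathcal L_r$ whose tails all share a vertex, or whose heads all share a vertex, has at most $(d-1)/(r-1)$ nodes.*

*Proof.* Let $W\in\mathcal L_2$ and $u\in W_t$. Subtracting the constraint of $(W_t\setminus\{u\},W_h)$ from the equation of $W$ gives

$$
x(\delta(\{u\},W_h))\le1. \tag{4}
$$

Summing over $u$ gives $|W_t|+|W_h|-d\le|W_t|$, so $|W_h|\le d$. Symmetrically, $|W_t|\le d$. This proves (1).

For (2), suppose that $m\ge1$ incomparable nodes of $\mathcal L_r$ have $u$ in their tails. Their heads are disjoint; let $H$ be the union of these heads. The constraint of $(\{u\},H)$ and (4) give

$$
1+mr-d\le x(\delta(\{u\},H))\le m.
$$

Hence $m(r-1)\le d-1$. The other case is symmetric. □

*Proof of Theorem 1.3(1).* Since $\gamma\le k-1$, Theorem 1.1 gives $\alpha\le32\sqrt k$. It remains to bound $\alpha$ in terms of $d$.

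Put $s=\lfloor d^{1/3}\rfloor+1$ and $r=s^2$, so that $s\ge2$ and $d<s^3$. Partition $\mathcal L_s$ into the convex sets

$$
\mathcal R_1=\{W\in\mathcal L_s:|W_h|<r\},\qquad
\mathcal R_2=\{W\in\mathcal L_s:|W_t|<r\le|W_h|\},\qquad
\mathcal L_r.
$$

On $\mathcal R_1$, Lemma 4.1(1) gives $d-r<|W_t|\le d$, so $\phi$ varies by at most $2r$. By Lemma 3.5, $D(\mathcal R_1)\le(2s+1)\sigma$. The same bound holds for $\mathcal R_2$.

Cover $\mathcal L_r$ by at most $\tau_s$ maximal chains of $\mathcal L_r$. Along each, $\phi$ increases by at most $2d$. By Lemma 3.4, at most $2d/r\le2s$ arcs of the chain fail to be $r$-links. So at most $(2s+1)\tau_s$ nodes of $\mathcal L_r$ are not lower ends of $r$-links. These nodes contribute at most $(2s+1)\sigma$ to $D(\mathcal L_r)$.

Every other contribution comes from an $r$-link that is not a $\theta$-link, for some $\theta\le s$. Fix $\theta$, and suppose $Z$ is an upper witness for two distinct $r$-links $(X,Y)$ and $(X',Y')$. Then $X\ne X'$. If $X\prec X'$, the definition of an $r$-link gives $Y\preceq X'\prec Z$, contradicting $Z_t\cap Y_t=\emptyset$.

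Thus the lower ends of the $r$-links witnessed by $Z$ form an antichain of $\mathcal L_r$, and all their tails contain $Z_t$. By Lemma 4.1(2), their number is at most $(d-1)/(r-1)<s+1$. Symmetrically, a lower witness serves at most $s$ of the $r$-links. There are therefore at most $2s\tau_\theta$ such contributions for each $\theta$, and

$$
D(\mathcal L_r)\le(4s+1)\sigma.
$$

Proposition 3.3 now gives

$$
\alpha\le2+4s+2(2s+1)+(4s+1)=12s+5\le29\,d^{1/3}.
$$

Hence $\alpha\le32\rho$. □

## 5. Tight Examples

### 5.1. General requirement functions

This example follows the pattern of top and bottom chains in [4, Section 4]. An Euler tour replaces the rank computation used there.

View the edges of $K_{2t,2t}$ as the cells $(i,j)$ of a $2t\times2t$ array, and fix an Euler tour. The passages of the tour through a vertex split the corresponding row or column into $t$ pairs of cells. Number the cells of each row, and of each column, from $1$ to $2t$ so that paired cells have numbers differing by $t$. Let $p_{ij}$ and $q_{ij}$ be the numbers of $(i,j)$ in its row and in its column.

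The digraph consists of $4t^2$ disjoint edges $u_{ij}v_{ij}$ and a set $R$ of $n-8t^2$ isolated vertices. For integers $a,b\ge0$, put

$$
S(i,a)=\{u_{ij}:p_{ij}\le a+t\},\qquad H(j,b)=\{v_{ij}:q_{ij}\le b+t\}.
$$

For $0\le a,b\le t$, define the setpairs

$$
B^{j,b}=\Bigl(R\cup\bigcup_{i:\,q_{ij}>b}S(i,p_{ij}-1),\ \ H(j,b)\Bigr),
$$

$$
T^{i,a}=\Bigl(S(i,a),\ \ R\cup\bigcup_{j:\,p_{ij}>a}H(j,q_{ij}-1)\Bigr).
$$

Let $f$ equal 1 on these setpairs and 0 elsewhere. Their boundaries avoid $R$, so $\gamma\le8t^2$.

**Proposition 5.1.** *The function $f$ is crossing bisupermodular, and $x\equiv1/t$ is an extreme point of (LP).*

*Proof.* Two setpairs $B^{j,b}$ and $B^{j',b'}$ are comparable if $j=j'$, and have disjoint heads otherwise. Similarly, two setpairs $T^{i,a}$ and $T^{i',a'}$ are comparable or have disjoint tails.

The tails of $B^{j,b}$ and $T^{i,a}$ can meet only if $q_{ij}>b$, and their heads can meet only if $p_{ij}>a$. If both inequalities hold, then $S(i,a)\subseteq S(i,p_{ij}-1)$ and $H(j,b)\subseteq H(j,q_{ij}-1)$, so $B^{j,b}\preceq T^{i,a}$. Thus no two setpairs with positive requirement cross, and $f$ is crossing bisupermodular.

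The edges covering $B^{j,b}$ are those of column $j$ with $b<q_{ij}\le b+t$. The edges covering $T^{i,a}$ are those of row $i$ with $a<p_{ij}\le a+t$. So $x$ is feasible and all these setpairs are tight.

Subtracting consecutive equations in a row or column shows that paired cells have equal values in any solution of the tight system. Following the Euler tour, all values are equal, and hence they are $1/t$. The solution is unique, so $x$ is extreme. □

This proves Theorem 1.2.

### 5.2. The $k$-vertex connectivity function

The rate $1/\sqrt k$ was first attained in [1]. We give a self-contained construction because we must control $n$ as well as $k$.

Let $t\ge5$ be a prime with $t^2\le k$ and $3t^3\le n-k$. Put $k_0=t^2-t+1$. Partition the $n$ vertices into

- a set $U$ of $k-k_0$ vertices;
- a set $Z=\{z_{a,b}:a,b\in\mathbb F_t\}$;
- sets $A_i$, $i\in\mathbb F_t$, of $t^2$ vertices each;
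- the remaining set $K$, which has at least $t^3+2t^2$ vertices.

We construct a simple undirected graph with *heavy* edges of value 1 and *light* edges of value $1/t$.

1. Make $K$ and each $A_i$ a clique of heavy edges. Join each vertex of $U$ to all other vertices by heavy edges.

2. For $i,j\in\mathbb F_t$, add a path
$$
Q_{ij}=v^1,z^1,v^2,z^2,\dots,v^t,z^t.
$$
Here $z^1,\dots,z^t$ are the vertices $z_{a,b}$ with $ai+b=j$, in any order. The vertices $v^p$ are chosen from $A_i$ so that, for fixed $i$, the $t$ paths partition $A_i\cup Z$. The edges $v^pz^p$ are light, and the edges $z^pv^{p+1}$ are heavy.

3. The paths give each $z\in Z$ exactly $t$ light edges and at most $t$ heavy edges. Join $z$ by heavy edges to a set $N_z\subseteq K$, so that it has exactly $t^2-t$ heavy edges to $V\setminus U$. Then $t+1\le t^2-2t\le|N_z|\le t^2$. Since $|K|\ge t^2(t+1)+t^2$, we can give each $N_z$ at least $t+1$ vertices belonging to no other $N_{z'}$.

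Let $x$ be the resulting vector. The edges at each $z\in Z$ have total value $k$, and

$$
|N_z\cup N_{z'}|\ge k_0\qquad(z\ne z'). \tag{5}
$$

For the directed model, replace each edge by two opposite edges of the same value.

**Proposition 5.2.** *The vector $x$ is feasible for (LP) with $f=f_k$.*

*Proof.* For disjoint nonempty sets $S,H$, let $\Gamma=V\setminus(S\cup H)$, and call $|\Gamma|+x(\delta(S,H))$ the *price* of $(S,H)$. We must show that every price is at least $k$.

Suppose a graph has more than $j$ vertices and all prices at least $j$. Add a vertex $w$ with heavy edges to all others. If $\{w\}$ is one side of a pair, the price is the old number of vertices. Otherwise $w$ adds at least 1 to an old price. So all new prices are at least $j+1$. We may therefore assume that $U=\emptyset$ and $k=k_0$.

If a heavy clique $C$ meets both $S$ and $H$, the price is at least $|C|-1$. The cliques $K$ and $A_i$ have more than $k_0$ vertices, so we may assume that none meets both sides. By symmetry, assume $K\cap H=\emptyset$. For $z\in H\cap Z$, each vertex of $N_z$ contributes at least 1 to the price: it lies in $\Gamma$, or it lies in $S$ and has a heavy edge to $z$.

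If $|H\cap Z|\ge2$, we are done by (5). If $H=\{z\}$ with $z\in Z$, the price is at least the total value at $z$, which is $k_0$.

In the remaining cases $|H\cap Z|\le1$ and $H$ meets some $A_i$. Then $A_i\cap S=\emptyset$. Each edge between $A_i$ and $Z\setminus H$ has an end in $\Gamma$ or joins $S$ to $H$. The heavy edges between $A_i$ and $Z$ form a matching of size $t^2-t$.

- If $H\cap Z=\{z\}$, the matching edges that avoid $z$ contribute at least $t^2-t-1$. The set $N_z$ contributes at least $t+1$ more. The total is at least $k_0$.

- If $H\cap Z=\emptyset$, consider the $t$ disjoint paths $Q_{ij}$. A path with at least $t$ vertices in $\Gamma$ contributes at least $t$. On any other path, one of the $t$ disjoint light edges joins $S$ to $H$. Its vertices in $\Gamma$ and its heavy edges contribute at least $t-1$ more. The price is thus at least $t(t-1+1/t)=k_0$. □

**Proposition 5.3.** *The vector $x$ is an extreme point in both models.*

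*Proof.* Suppose that $x+y$ and $x-y$ are feasible. Then $y$ is supported on light edges, and $y(\delta(W))=0$ for each tight $W$. In the directed model we first consider the light edges directed away from $Z$.

Fix $i$, and choose an index $p_j\in\{1,\dots,t\}$ for each path $Q_{ij}$. From that path, put $v^1,\dots,v^{p_j}$ in the head, and put

$$
z^1,\dots,z^{p_j-1},\ v^{p_j+1},\dots,v^t
$$

in the boundary. Add $U$ to the boundary, and put all other vertices in the tail. The boundary has $|U|+t(t-1)=k-1$ vertices. The covering edges are exactly the $t$ light edges $z^{p_j}v^{p_j}$, one from each path. So this setpair is tight.

Varying one index $p_j$ shows that $y$ has a common value $y_{ij}$ on the light edges of $Q_{ij}$. These setpairs also give

$$
\sum_jy_{ij}=0\qquad(i\in\mathbb F_t).
$$

The constraint on the total value at $z_{a,b}$ is tight as well. It gives

$$
\sum_iy_{i,\,ai+b}=0\qquad(a,b\in\mathbb F_t).
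$$

Thus $(y_{ij})$ sums to zero on every line of the affine plane $\mathbb F_t^2$, and so its total sum is zero. Adding the equations of the $t+1$ lines through $(i,j)$ gives $t\,y_{ij}=0$.

In the directed model, the reversed setpairs give the same conclusion for the light edges directed into $Z$. Hence $y=0$. □

*Proof of Theorem 1.3(2).* Let $t$ be the largest prime at most $2\rho/3$. Since $\rho\ge8$, we have $t\ge5$, and Bertrand's postulate gives $t\ge\rho/3$. Also $t^2\le k$ and $3t^3\le\frac89\rho^3\le n-k$. Propositions 5.2 and 5.3 give a nonintegral extreme point whose fractional values all equal $1/t\le3/\rho$. □

## 6. Conclusion

For crossing bisupermodular requirements, the worst case of the largest fractional value has order $1/\sqrt{\gamma+1}$. For $k$-vertex connectivity with $\rho\ge8$, it has order $1/\rho$. The constants have not been optimized. Our examples limit the value that can be guaranteed in a single iteration. They do not show that the total cost of iterative rounding can reach the corresponding bounds, and we leave that question open.
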